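\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\ii}{\mathrm{i}}

\title{How Many Distinct Questions Does a Candidate Need?\\
Adaptive Questioning with Multidimensional Ability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive tests that assign a grade to a candidate with error probability at most $\delta$. For a scalar ability, Bassamboo, Deep, Juneja and Zeevi showed that an asymptotically optimal test needs only two distinct questions, and only one in the logit model. We determine what becomes of this principle when ability has $d$ dimensions. Its exact form fails already for $d=2$, where an optimal test may need infinitely many distinct questions. However, $O(d/\varepsilon^2)$ distinct questions suffice to come within a factor $1+\varepsilon$ of the optimal sample complexity, and this order cannot be improved. The bound has no logarithmic factor. It holds for every grading scheme and every question bank under logit, probit, multinomial logit and other smooth response models, with a constant that depends only on the link function and the range of its argument. It follows from a domination theorem: any design can be replaced by one with $O(d/\varepsilon^2)$ questions that keeps a fraction $1-\varepsilon$ of its Kullback--Leibler information against all alternatives at once. Bounds linear in $d$ were known for homogeneous losses, such as the quadratic loss of Gaussian linear models. Our proof handles asymmetric, non-homogeneous divergences by encoding a dual solution as an infinitely divisible random vector.
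\end{abstract}

\section{Introduction}

\textbf{Problem overview:} An evaluator puts questions to a candidate of unknown ability $p$, sees noisy answers, and must announce the candidate's grade with error probability at most $\delta$. A question may be repeated, with independent answers. As $\delta\to0$, the shortest such tests have expected length about $m^*(p)\log(1/\delta)$. The constant $m^*(p)$ comes from a max-min problem over \emph{designs}, that is, over probability distributions on the question bank.

Bassamboo, Deep, Juneja and Zeevi \cite{BDJZ} studied this problem for a scalar ability and found that the solution is very simple. However rich the bank, each candidate needs at most two distinct questions, and one is enough in the logit model. The bound of two holds because a grade is an interval, so only its two endpoints have to be ruled out.

Many tests measure several skills together \cite{Reckase}. Ability is then a vector $p\in\R^d$. In the standard model, a question with skill loadings $a$ and difficulty $b$ is answered correctly with probability
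\begin{equation}\label{eq:logit}
h((a,b),p)=\sigma(a\cdot p-b),\qquad \sigma(z)=\frac{1}{1+e^{-z}}.
\end{equation}
A grade now has a continuum of boundary points, and the test must rule out all of them. The information in a design is a nonlinear function of the alternative and has no finite-dimensional summary. Counting constraints therefore gives no bound on the number of questions. We ask whether a candidate can still be graded efficiently with few distinct questions, and how few.

\medskip\noindent\textbf{Main contributions.} Let $m_k(p)$ be the analogue of $m^*(p)$ for designs with at most $k$ distinct questions. We show that, in the worst case,
\[
\frac{m_k(p)}{m^*(p)}=1+\Theta\Big(\sqrt{d/k}\Big).
\]
The upper bound holds for all $k\ge Cd$, and the lower bound for $d\le k\le d^{5/3}/64$. In more detail:
\begin{enumerate}
\item There is no exact result. In a logit model with $d=2$ and two grades, $m_k(p)>m^*(p)$ for every finite $k$ (Proposition~\ref{prop:exact}).
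\item Our main result, Theorem~\ref{thm:main}, replaces any design by one with $O(d/\varepsilon^2)$ questions that keeps a fraction $1-\varepsilon$ of its information against \emph{every} alternative. It covers smooth response models in which each question depends on a bounded number of linear combinations of the skills. The constant does not depend on $d$, on the size of the bank, or on the grades. For logit questions whose difficulty can be tuned, $Cd\varepsilon^{-2}(\log\log(4/\varepsilon))^2$ questions suffice with an \emph{absolute} constant $C$.
\item Consequently, one $\delta$-correct algorithm is asymptotically within a factor $1+\varepsilon$ of optimal for all candidates, and never uses more than $O(d/\varepsilon^2)$ distinct questions (Corollary~\ref{cor:main}).
\item No $\delta$-correct algorithm improves on the order $d/\varepsilon^2$, even in the logit model with two grades (Theorem~\ref{thm:tight}).
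\end{enumerate}

The proof of Theorem~\ref{thm:main} deletes questions by solving linear programs. The obstruction to a deletion is a dual solution, which is a measure on the alternatives. We use this measure as the intensity of a Poisson process and add up the points. The information of each question against the measure can be read from the characteristic function of the resulting random vector. This vector lives in $\R^d$, so a volume argument shows that dual solutions have only $O(d)$ effective degrees of freedom.

\medskip\noindent\textbf{Organization of the paper.} After a review of earlier work, Section~\ref{s:lower} gives the model and a lower bound for algorithms restricted to $k$ distinct questions. Section~\ref{s:alg} gives an algorithm that meets this bound using at most $d$ further questions. These two sections adapt standard arguments. Section~\ref{s:structure} contains the new results. Appendix~\ref{app:proofs} gives the proofs in order, and Appendix~\ref{app:lemmas} proves the deletion lemma on which the main theorem rests.

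\medskip\noindent\textbf{Related literature.} The max-min description of optimal sequential tests is due to Chernoff \cite{Chernoff}. It was extended to infinite parameter sets in \cite{Albert,KS} and underlies fixed-confidence pure exploration in bandits \cite{GK}. Replacing a design by an equally informative one of small support is known as the de la Garza phenomenon \cite{Garza,Yang}. That theory concerns the Fisher information matrix, which describes only alternatives close to $p$. Theorem~\ref{thm:main} is an approximate version for the full Kullback--Leibler divergence, the criterion used in \cite{LTT}. Braess and Dette \cite{BD} showed that exact Bayesian and maximin $D$-optimal designs can have arbitrarily large support.

The closest work concerns sparsification of sums $\sum_i\psi_i(a_i\cdot v)$. For quadratic $\psi_i$, Batson, Spielman and Srivastava \cite{BSS} showed that $O(d/\varepsilon^2)$ terms suffice, and \cite{ALSW} gives the corresponding rounding theorem for designs. These results settle the Gaussian linear model. Bounds linear in $d$ were recently obtained for $\psi_i(t)=|t|$ by Reis and Rothvoss \cite{RR26}, and for the other powers below two by Dai and Kosov \cite{DK} and in \cite{Lp}. All of these losses are even and homogeneous, whereas the divergences that arise in testing are in general neither. For non-homogeneous losses, the best general bound we know is due to Jambulapati, Lee, Liu and Sidford \cite{JLLS}. It gives a two-sided approximation with $O(d\varepsilon^{-2}\log^4(d/\varepsilon))$ terms on a fixed range of values of the sum. Testing calls for a one-sided approximation with a budget on the total weight. For that problem we remove all logarithms, cover all scales together, and allow vector-valued indices. Unlike \cite{BSS,ALSW,JLLS}, we do not give a polynomial-time construction.

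Several ingredients are borrowed. Sparsification by repeated partial coloring is from \cite{RR20}, and partial coloring through a random linear objective is from \cite{ES}. Stable random vectors are a classical tool for $\ell_p$ norms \cite{JS,Indyk}, and Pettie and Wang \cite{PW} used general L\'evy processes to sketch data streams. Our lower bound is an Alon--Boppana argument, as in \cite{BSS,ST,NST}.

\section{Lower bounds for $\delta$-correct algorithms with few questions}\label{s:lower}

The ability $p$ lies in a compact set $\Theta\subset\R^d$, which is partitioned into finitely many nonempty grades, at least two. A question is a pair $x=(A_x,b_x)\in\R^{r\times d}\times\R^r$ from a bank $\X$. Its answer takes values in a finite set $\Y$ and, given the past, has distribution
\[
h(x,p)=G(A_xp-b_x).
\]
We write $|\cdot|$ for the Euclidean norm. The following assumption is in force throughout.

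\begin{assumption}\label{ass}
The bank $\X$ is compact, and the rows of the matrices $A_x$, $x\in\X$, span $\R^d$. The link $G$ maps $\R^r$ to strictly positive probability vectors on $\Y$. It is infinitely differentiable and injective, and its derivative has rank $r$ everywhere.
\end{assumption}

Thus $G$ is bi-Lipschitz on every ball. Logit, probit and graded response models have $r=1$. The multinomial logit model with $r+1$ answers is also covered. In the logit model \eqref{eq:logit} we identify $h(x,p)$ with the probability of a correct answer.

Let $\Alt(p)$ be the set of abilities whose grade differs from that of $p$. We call $p$ \emph{interior} if it is at positive distance from $\Alt(p)$. An algorithm chooses questions $X_1,X_2,\dots$ adaptively, possibly at random, and announces a grade at a stopping time $\tau$.

\begin{definition}
An algorithm is \emph{$\delta$-correct} if, for every ability, it announces a wrong grade with probability at most $\delta$, and $E_p[\tau]<\infty$ for every interior $p$. It \emph{uses $k$ questions} if the set $\{X_t:t\le\tau\}$ always has at most $k$ elements.
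\end{definition}

The $k$ questions may be chosen adaptively and may differ between candidates. Let $\Delta_k$ be the set of probability measures on $\X$ supported on at most $k$ points, and let $\Delta_\infty$ be the set of all probability measures on $\X$. These sets are weakly compact. For a fixed ability $p$, define
\[
f_x(u)=\KL\big(h(x,p)\,\|\,h(x,u)\big),\qquad F_w(u)=\int_\X f_x(u)\,dw(x),
\]
and
\begin{equation}\label{eq:maxmin}
V_k(p)=\max_{w\in\Delta_k}\ \inf_{u\in\Alt(p)}F_w(u),\qquad m_k(p)=\frac1{V_k(p)},\qquad m^*(p)=m_\infty(p).
\end{equation}
The maximum is attained because the objective is upper semicontinuous.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $1\le k\le\infty$ and let $p$ be interior. Every family of $\delta$-correct algorithms that use $k$ questions satisfies
\[
\liminf_{\delta\to0}\frac{E_p[\tau]}{\log(1/\delta)}\ge m_k(p).
\]
\end{proposition}

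The usual bound in terms of expected question counts gives only $m^*(p)$, since an average of sparse designs need not be sparse. We therefore argue along sample paths.

\section{A $\delta$-correct algorithm with few questions}\label{s:alg}

The algorithm follows the two-stage scheme of Kiefer and Sacks \cite{KS}, with a fallback that introduces no new questions. Fix a set $\B$ of at most $d$ questions whose rows span $\R^d$. Given empirical answer distributions $\hat h_x$ for $x\in\B$, define the \emph{misfit} of an ability $u$ as $\max_{x\in\B}\|\hat h_x-h(x,u)\|_\infty$. Put $L=\log(1/\delta)$. Each stage uses only its own answers to compute misfits and likelihoods.

\medskip
\noindent\hrulefill

\noindent\textbf{Algorithm 1: $\delta$-correct grading with $k+d$ questions}

\noindent\hrulefill
\begin{enumerate}
\item \textbf{Pilot.} Ask each question in $\B$ exactly $\lceil\sqrt L\rceil$ times. Let $\hat p\in\Theta$ minimize the misfit. Let $\hat w\in\Delta_k$ solve \eqref{eq:maxmin} at $\hat p$, with value $\hat V$. If $\hat V<1/L$, go to Stage 3.
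\item \textbf{Verification.} Put $n=(L+L^{7/8})/\hat V$. Ask each $x$ in the support of $\hat w$ exactly $\lceil n\hat w_x\rceil$ times. If the log-likelihood ratio of $\hat p$ against every $u\in\Alt(\hat p)$ is at least $\log(2/\delta)$, announce the grade of $\hat p$ and stop.
\item \textbf{Fallback.} In round $j=1,2,\dots$, ask each question in $\B$ once. Stop as soon as some grade contains all abilities whose misfit is at most $\rho_j=\sqrt{\log(8d|\Y|j^2/\delta)/(2j)}$. Announce that grade.
\end{enumerate}
\noindent\hrulefill

\begin{proposition}[Sample complexity of Algorithm 1]\label{prop:alg}
For every finite $k$, Algorithm 1 is $\delta$-correct and uses $k+d$ questions. For every interior $p$,
\[
\limsup_{\delta\to0}\frac{E_p[\tau]}{\log(1/\delta)}\le m_k(p).
\]
\end{proposition}

It remains to compare $m_k$ with $m^*$.

\section{Structural insights}\label{s:structure}

In the logit model, with $x=(a,b)$ and $q=h(x,p)$, a direct calculation gives
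\begin{equation}\label{eq:psi}
f_x(u)=\psi_q\big(a\cdot(u-p)\big),\qquad \psi_q(t)=\log(1-q+qe^t)-qt.
\end{equation}
This function is convex in $t$, quadratic near zero and linear at infinity. It is not even unless $q=1/2$.

\begin{remark}[One difficulty per loading vector]
The function $\psi_q(t)$ is concave in $q$. Suppose that each loading vector $a$ is available on an interval of difficulties. Questions with the same $a$ can then be merged into one, by averaging their success probabilities, without decreasing any $F_w(u)$. For $d=1$ and $a=1$, this gives a short proof of the single-level conclusion of \cite{BDJZ}, whose structured response functions reduce to \eqref{eq:logit} by a change of variables.
\end{remark}

Questions with different loadings cannot be merged in this way.

\begin{proposition}[No finite number of questions is exactly optimal]\label{prop:exact}
Consider the logit model with $d=2$, $\X=\{(a,b):|a|=1,\ |b|\le1\}$, and grades $\{|u|<1\}$ and $\{1\le|u|\le2\}$. Then $m_k(0)>m^*(0)$ for every finite $k$.
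\end{proposition}

\subsection{Every design is nearly dominated by a small one}

We call a logit bank \emph{tunable at $p$} if, whenever it contains $(a,b)$, it contains $(a,b')$ for all $b'$ between $b$ and $a\cdot p$. In other words, the difficulty of each question can be moved towards the level that the candidate passes half the time.

\begin{theorem}[Sparse domination]\label{thm:main}
Fix $p\in\Theta$ and $0<\varepsilon\le1/2$. For every design $w\in\Delta_\infty$ there is a design $w'\in\Delta_k$ such that
\[
F_{w'}(u)\ge(1-\varepsilon)F_w(u)\qquad\text{for all }u\in\Theta,
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] \emph{Any link.} We have $|A_xu-b_x|\le R$ for all $x\in\X$ and $u\in\Theta$, and $k\ge Cd/\varepsilon^2$. Here $C$ depends only on $G$ and $R$.
\item[(b)] \emph{Logit link, any range of abilities.} We have $q_0\le h(x,p)\le1-q_0$ for all $x\in\X$, and $k\ge Cd/\varepsilon^2$. Here $C$ depends only on $q_0>0$.
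\item[(c)] \emph{Logit link, tunable bank.} The bank is tunable at $p$, and $k\ge Cd\varepsilon^{-2}(\log\log(4/\varepsilon))^2$. Here $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

By compactness, case (a) applies to every model of Section~\ref{s:lower} for some $R$. The grades do not appear in the theorem, so the same $w'$ can replace $w$ under every grading scheme. Applying the theorem to an optimal design, with $\varepsilon/2$ in place of $\varepsilon$, gives $m_k(p)\le(1+\varepsilon)m^*(p)$. Proposition~\ref{prop:alg} then yields the following.

\begin{corollary}\label{cor:main}
Let $0<\varepsilon\le1/2$. In case (a), Algorithm 1 with a suitable $k$ is $\delta$-correct, uses $C(G,R)\,d/\varepsilon^2$ questions, and satisfies
\[
\limsup_{\delta\to0}\frac{E_p[\tau]}{\log(1/\delta)}\le(1+\varepsilon)\,m^*(p)\qquad\text{for every interior }p.
\]
The same holds with the bounds of cases (b) and (c), at every interior $p$ that meets their hypotheses.
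\end{corollary}

\subsection{Two conditions behind the theorem}

For real $t$, put
\[
H(t)=\sqrt{1+t^2}-1,\qquad \Phi(t)=1+\ii t-e^{\ii t}.
\]
Both are characteristic exponents of infinitely divisible laws. For $t\in\R^r$ put $H(t)=\sum_{l=1}^rH(t_l)$, and for $\xi\in\R^r$ put $\varrho(\xi)=\max(|\xi|,|\xi|^2)$.

\begin{definition}\label{def:regular}
A family of real functions on $\R^r$ is \emph{$\Gamma$-regular} if there is a function $\bar\kappa\ge0$ with $\int\varrho(\xi)\bar\kappa(\xi)\,d\xi\le\Gamma$ such that each member has the form
\[
\psi(t)=\alpha H(t)+\int_{\R^r}\Phi(\xi\cdot t)\,\kappa(\xi)\,d\xi,\qquad r|\alpha|\le\Gamma,\quad|\kappa|\le\bar\kappa.
\]
The real number $\alpha$ and the complex function $\kappa$ may vary within the family.
\end{definition}

We use two conditions, with constants $\Gamma\ge r$ and $K\ge1$.
\begin{description}
\item[C1 (Regularity).] There is a $\Gamma$-regular family $\{\psi_x\}$ with $f_x(u)=\psi_x(A_x(u-p))$ for all $x\in\X$ and $u\in\Theta$.
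\item[C2 (Absorption).] For every $x\in\X$ and $\eta\in[0,1]$ there is $x'\in\X$ such that
\[
f_x(u)+\eta H(A_x(u-p))\le(1+K\eta)f_{x'}(u)\qquad\text{for all }u\in\Theta.
\]
\end{description}
Condition C1 lets us delete questions with an error measured by $H$. Condition C2 lets us pay for this error with a slightly longer test.

\begin{proposition}\label{prop:reduction}
Under C1 and C2, for every $w\in\Delta_\infty$ and $k\ge1$ there is $w'\in\Delta_k$ such that
\[
F_{w'}(u)\ge\Big(1-CK\Gamma\sqrt{d/k}\Big)F_w(u)\qquad\text{for all }u\in\Theta,
\]
where $C$ is an absolute constant.
\end{proposition}

\begin{remark}[Other response models]
Besides C1 and C2, the proposition uses only that $\X$ is compact and that $f_x(u)$ is nonnegative and continuous in $x$. Our verification of C1 and C2 in case (a) uses only that the divergence between index values $z$ and $z'$ is smooth and at least $c|z-z'|^2$ on the relevant ball. Theorem~\ref{thm:main}(a) therefore also holds for Poisson responses, for links with question-specific guessing probabilities in $[0,1/2]$, and for the squared Hellinger distance in place of $\KL$.
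\end{remark}

\subsection{The bound cannot be improved}

\begin{theorem}[Tightness]\label{thm:tight}
For every $d$ there is a logit model with two grades and an interior ability $p$, satisfying the hypotheses of (a) with $R=3$, of (b) with $q_0=1/4$, and of (c), such that $m_k(p)=\infty$ for $k<d$ and
\[
m_k(p)\ge\Big(1+\frac1{32}\sqrt{d/k}\Big)m^*(p)\qquad\text{for }d\le k\le d^{5/3}/64.
\]
Hence, if $d\ge\varepsilon^{-3}$, any family of $\delta$-correct algorithms that use $k$ questions and achieve $(1+\varepsilon)m^*(p)$ asymptotically has $k\ge d/(32\varepsilon)^2$.
\end{theorem}

Cases (a) and (b) are thus sharp in both $d$ and $\varepsilon$. We do not know whether the factor $(\log\log(4/\varepsilon))^2$ in case (c) is needed.

\begin{remark}[Some condition on the bank is necessary]
Take $N=e^{\Omega(d)}$ unit vectors $v_i$ with $|v_i\cdot v_j|\le1/4$ for $i\ne j$. Let $p=0$ and $\Alt(p)=\{v_1,\dots,v_N\}$, and let the bank consist of the logit questions $x_i=(Tv_i,T/2)$. By \eqref{eq:psi}, as $T\to\infty$ we have $f_{x_i}(v_i)\to\infty$ and $f_{x_j}(v_i)\to0$ for $j\ne i$. So $m_k/m^*\to\infty$ for every $k<N$. If the bank contains only very hard questions, exponentially many may be needed.
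\end{remark}

\appendix
\section{Proofs of the results in the main sections}\label{app:proofs}

Constants $c,C>0$ may change from line to line. In the first two proofs they may depend on the model, on $p$ and on $k$, but not on $\delta$. After that they are absolute unless stated otherwise.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
Fix $\eta\in(0,1)$ and write $V=V_k(p)$. The open sets $\{w:F_w(u)<V+\eta\}$, $u\in\Alt(p)$, cover the compact set $\Delta_k$. Let $U\subset\Alt(p)$ index a finite subcover, and put $n=\lfloor(1-\eta)L/(V+2\eta)\rfloor$.

Let $Z_t(u)$ be the log-likelihood ratio of $p$ against $u$ after $t$ questions. The process $Z_t(u)-\sum_{s\le t}f_{X_s}(u)$, stopped at $\tau$, is a $P_p$-martingale with increments bounded by $C$. By Doob's inequality, with probability $1-o(1)$ it is at most $\eta n$ for all $t\le n$ and $u\in U$. Suppose that this happens and that $\tau\le n$. The empirical distribution of the questions lies in $\Delta_k$, so some $u\in U$ satisfies
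\[
Z_\tau(u)\le n(V+2\eta)\le(1-\eta)L.
\]
For each $u\in U$, a change of measure gives
\[
P_p\big(\tau\le n,\ \text{the grade of $p$ is announced},\ Z_\tau(u)\le(1-\eta)L\big)\le e^{(1-\eta)L}\delta=\delta^\eta.
\]
Hence $P_p(\tau\le n)\le\delta+|U|\delta^\eta+o(1)\to0$, and $E_p[\tau]\ge(1-o(1))n$. Let $\eta\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:alg}}]
Only questions in $\B$ and in the support of $\hat w$ are asked, so at most $k+d$ are used.

\emph{a) $\delta$-correctness.} Let $u$ be the true ability and condition on Stage 1. The Stage 2 likelihood ratio of $\hat p$ against $u$ has mean one. An error in Stage 2 requires this ratio to be at least $2/\delta$, which has probability at most $\delta/2$. An error in Stage 3 requires the misfit of $u$ to exceed $\rho_j$ in some round $j$. By Hoeffding's inequality this has probability at most $\sum_j\delta/(4j^2)\le\delta/2$.

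Let $p$ be interior. The map $u\mapsto(h(x,u))_{x\in\B}$ is bi-Lipschitz on $\Theta$. So there is $c>0$ such that Stage 3 stops once both $\rho_j$ and the misfit of $p$ are below $c$. By Hoeffding's inequality, its expected length is at most $C(1+L)$. The first two stages have bounded length, so $E_p[\tau]<\infty$.

\emph{b) Sample complexity.} We may assume $V_k(p)>0$ and $L\ge1$. Stage 1 has length $O(\sqrt L)$. Let $\mathcal G=\{|\hat p-p|\le L^{-1/6}\}$. The bi-Lipschitz property and Hoeffding's inequality give $P_p(\mathcal G^c)\le C\exp(-cL^{1/6})$. Stage 2 never takes more than $2L^2+k$ questions, so $\mathcal G^c$ contributes $o(1)$ to its expected length.

On $\mathcal G$, for large $L$, we have $\Alt(\hat p)=\Alt(p)$. Uniform continuity of the divergence then gives $\hat V=V_k(p)+o(1)$, so Stage 2 has length $(m_k(p)+o(1))L$. Write $n_x=\lceil n\hat w_x\rceil$, and let $\hat h_x$ be the empirical answer distributions in Stage 2. All log-probabilities are bounded. So, for every $u\in\Alt(\hat p)$, the log-likelihood ratio of $\hat p$ against $u$ is at least
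\[
n\hat V-C\sum_xn_x\|\hat h_x-h(x,\hat p)\|_\infty .
\]
The first term equals $L+L^{7/8}$. On $\mathcal G$, the conditional expectation of the second is $O(L^{1/2}+L^{5/6})=o(L^{7/8})$. By Markov's inequality, Stage 3 is reached with probability $o(1)$. It uses fresh answers, so it contributes $o(L)$ to $E_p[\tau]$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:exact}}]
Let $\bar f(q)$ be the average of $\psi_q(a\cdot u)$ over $u$ in the unit circle. It does not depend on the unit vector $a$. Since
\[
\psi_q(t)+\psi_q(-t)=\log\big(1+2q(1-q)(\cosh t-1)\big),
\]
$\bar f$ is uniquely maximized at $q=1/2$, that is, at $b=0$. Each $F_w$ is nondecreasing along rays from $0$, so its infimum over $\Alt(0)$ is its minimum on the unit circle. This is at most $\bar f(1/2)$, with equality for the uniform design with $b=0$. Hence every optimal $w$ is concentrated on $b=0$ and makes $F_w$ constant on the circle.

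In angular coordinates, such an $F_w$ is the convolution of $w$ with
\[
g(\phi)=\log\cosh\Big(\frac{\cos\phi}2\Big)=\sum_{j\ge1}\log\Big(1+\frac{\cos^2\phi}{(2j-1)^2\pi^2}\Big).
\]
The $j$th term is a constant plus $\log|1+\beta_je^{2\ii\phi}|^2$, for some $\beta_j\in(0,1)$. For $l\ge1$, the Fourier coefficient of $g$ at frequency $2l$ is therefore $(-1)^{l+1}l^{-1}\sum_j\beta_j^l\ne0$. It follows that $\int e^{2\ii l\phi}\,dw(\phi)=0$ for all $l\ge1$. The doubled angle is thus uniform under $w$, and $w$ has no atoms. Since the maximum in \eqref{eq:maxmin} is attained, $V_k(0)<V_\infty(0)$ for finite $k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
In each case we verify C1 and C2 and apply Proposition~\ref{prop:reduction}.

\emph{Case (a).} Fix a smooth compactly supported function $\chi$ that equals one on $\{|t|\le2R+1\}$. For $|z|\le R$ put
\[
\psi^z(t)=\chi(t)\,\KL\big(G(z)\,\|\,G(z+t)\big).
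\]
Then $f_x(u)=\psi^z(A_x(u-p))$ with $z=A_xp-b_x$. By Fourier inversion, $\psi^z(t)=\int e^{\ii\xi\cdot t}\hat\psi^z(\xi)\,d\xi$. Smoothness gives $|\hat\psi^z(\xi)|\le C(G,R)(1+|\xi|)^{-r-3}$, uniformly in $z$. Both $\psi^z$ and its gradient vanish at $0$, so
\[
\psi^z(t)=-\int\Phi(\xi\cdot t)\,\hat\psi^z(\xi)\,d\xi .
\]
This proves C1 with $\Gamma=\Gamma(G,R)$. By Pinsker's inequality and the bi-Lipschitz property of $G$ on $\{|z|\le R\}$, we have $f_x(u)\ge c(G,R)|A_x(u-p)|^2$. Since $H(t)\le|t|^2/2$, C2 holds with $x'=x$ and $K=K(G,R)$.

\emph{Regularity of the logit family.} Let $Z\ge2$ and $q=\sigma(z)$ with $|z|\le Z$. Put
\[
g(t)=\psi_q''(t)-\tfrac12H''(t)=\sigma'(z+t)-\tfrac12(1+t^2)^{-3/2}.
\]
Then $\int g=0$, $\int|g|\le2$, $\int|t\,g(t)|\,dt\le CZ$ and $\int|g''|\le C$. Hence $g(t)=\int e^{\ii\xi t}\hat g(\xi)\,d\xi$ with
\[
|\hat g(\xi)|\le C\min\big(Z|\xi|,\,1,\,\xi^{-2}\big).
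\]
Integrating twice from $0$ gives
\[
\psi_q(t)=\tfrac12H(t)+\int\Phi(\xi t)\,\frac{\hat g(\xi)}{\xi^2}\,d\xi .
\]
Moreover, $\int\varrho(\xi)\xi^{-2}\min(Z|\xi|,1,\xi^{-2})\,d\xi=4+2\log Z$. So the family $\{\psi_{\sigma(z)}:|z|\le Z\}$ is $(C\log Z)$-regular.

For $s\ge0$ we have $\tanh s\ge s/\sqrt{1+s^2}$, and so $\log\cosh s\ge H(s)$. Therefore
\begin{equation}\label{eq:half}
\psi_{1/2}(t)=\log\cosh(t/2)\ge H(t/2)\ge H(t)/4 .
\end{equation}

\emph{Case (b).} C1 holds with $Z=\max(2,\log(1/q_0))$. Concavity in $q$, together with $\psi_0=\psi_1=0$ and \eqref{eq:half}, gives $\psi_q\ge2q_0\psi_{1/2}\ge q_0H/2$. So C2 holds with $x'=x$ and $K=2/q_0$.

\emph{Case (c).} First tune each question of $w$ so that its success probability changes from $q$ to $(1-\varepsilon/2)q+\varepsilon/4$. By concavity, this keeps a fraction $1-\varepsilon/2$ of every $F_w(u)$. The new design lives on the compact bank
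\[
\X_\varepsilon=\{x\in\X:\varepsilon/4\le h(x,p)\le1-\varepsilon/4\},
\]
which is again tunable at $p$. This bank satisfies C1 with $Z=\log(4/\varepsilon)$, that is, with $\Gamma=C\log\log(4/\varepsilon)$. By \eqref{eq:half} and concavity,
\[
\psi_q+\eta H\le\psi_q+4\eta\,\psi_{1/2}\le(1+4\eta)\,\psi_{q'},\qquad q'=\frac{q+2\eta}{1+4\eta}.
\]
Since $q'$ lies between $q$ and $1/2$, C2 holds on $\X_\varepsilon$ with $K=4$. For the stated $k$, Proposition~\ref{prop:reduction} loses at most a further factor $1-\varepsilon/2$.
\end{proof}

The next proof rests on the following lemma, which is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Deletion]\label{lem:deletion}
There is an absolute constant $C_1\ge1$ with the following property. Let $\varphi_1,\dots,\varphi_n$ be a $\Gamma$-regular family with $\Gamma\ge1$. Let $A_1,\dots,A_n\in\R^{r\times d}$ and $\omega\in[0,1]^n$, and let $U\subset\R^d$ be finite. Put $\eta=C_1\Gamma\sqrt{d/n}$. Then there is $s\in[-1,1]^n$, with at least $n/8$ coordinates equal to $-1$, such that
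\begin{equation}\label{eq:LP}
\Big|\sum_is_i\omega_i\Big|\le\eta n,\qquad
\Big|\sum_is_i\varphi_i(A_iv)\Big|\le\eta\sum_iH(A_iv)\quad\text{for all }v\in U.
\end{equation}
\end{lemma}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:reduction}}]
Put $D=(8C_1K\Gamma)^2d$. We prove the bound with the factor $1-144\sqrt{D/k}$. We may assume $k\ge64D$, since the factor is otherwise negative.

For each $u$, the designs $w'$ that satisfy the required inequality form a closed subset of the compact set $\Delta_k$. It therefore suffices to treat a finite set $\Theta_0\subset\Theta$ of values of $u$. By Carath\'eodory's theorem, we may then assume that $w$ has finite support. We extend the notation $F_w$ to nonnegative measures. The plan is to remove atoms without decreasing $F_w$ on $\Theta_0$, while the total mass grows slowly.

\emph{Step 1: atoms of comparable weight.} Consider $n\ge D$ atoms $x_1,\dots,x_n$ with weights $\bar w\omega_i$, where $\omega_i\in[1/2,1]$. We claim that at least $n/8$ of them can be removed at a cost of at most $\bar w\sqrt{Dn}$ in mass.

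Put $\eta=2C_1\Gamma\sqrt{d/n}$, so that $2\eta\le1$. Since $\Gamma\ge r$, the functions $\varphi_i=\omega_i(\psi_{x_i}+2\eta H)$ form a $2\Gamma$-regular family. Let $s$ be given by Lemma~\ref{lem:deletion} with $A_i=A_{x_i}$ and $U=\Theta_0-p$. Write $H_i(u)=H(A_i(u-p))$. As $2\omega_i\ge1$, on $\Theta_0$ we have
\[
\sum_i(1+s_i)\,\omega_i\,(f_{x_i}+2\eta H_i)\ \ge\ \sum_i\omega_i(f_{x_i}+2\eta H_i)-\eta\sum_iH_i\ \ge\ \sum_i\omega_if_{x_i}.
\]
By C2, choose $x_i'$ with $f_{x_i}+2\eta H_i\le(1+2K\eta)f_{x_i'}$. Replace $x_i$ by $x_i'$, with weight $(1+2K\eta)(1+s_i)\bar w\omega_i$. Then $F_w$ does not decrease on $\Theta_0$, and at least $n/8$ of the weights vanish. By \eqref{eq:LP}, the mass grows by at most
\[
\bar wn\eta\,(2K+1+2K\eta)\le4K\eta n\bar w=\bar w\sqrt{Dn}.
\]

\emph{Step 2: choosing the atoms.} Suppose that the current measure has $m>k$ atoms. By homogeneity, take its mass to be one. Put $\theta=\sqrt{D/m}\le1/8$, and choose the integer $J$ with $\theta/2<2^{-J}\le\theta$. At least $m/2$ atoms have weight at most $2/m$. Divide them into classes $0,\dots,J$. For $j<J$, class $j$ contains the weights in $(2^{-j}/m,\,2^{1-j}/m]$. Class $J$ contains those at most $2^{1-J}/m$.

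Since $\sum_{j\ge0}2^{-j-2}=1/2$, some class $j$ has size
\[
n\ge2^{-j-2}m\ge\theta m/8\ge D.
\]
Put $\bar w=2^{1-j}/m$. If $j=J$, first raise all weights in the class to $\bar w$, which costs at most $2\theta n/m$. Now apply Step 1 to the class. Its cost is at most
\[
n\bar w\sqrt{D/n}\le\frac{2^{1-j}n}{m}\cdot2^{j/2+1}\theta\le\frac{4\theta n}{m}.
\]
The new measure has $m'\le m-n/8$ atoms. Its mass has therefore been multiplied by at most
\[
1+\frac{6\theta n}{m}\le1+48\sqrt D\ \frac{m-m'}{m^{3/2}}.
\]

\emph{Step 3: iteration.} Repeat Step 2 until at most $k$ atoms remain. Over all iterations but the last, the terms $(m-m')/m^{3/2}$ sum to at most $\int_k^\infty t^{-3/2}dt=2/\sqrt k$. The last term is at most $1/\sqrt k$. The final mass is thus at most $\exp(144\sqrt{D/k})$, and normalizing gives $w'$. (If the final mass is zero, the original $F_w$ vanishes on $\Theta_0$ and any $w'$ will do.)
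\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tight}}]
Put $N=d+1$ and identify $\R^d$ with the vectors in $\R^N$ whose coordinates sum to zero. Let $\Theta$ be its unit ball, with grades $\{|u|^2<1/d\}$ and $\{|u|^2\ge1/d\}$, and let $p=0$. The bank consists of the questions $(e_i-e_j,b)$ with $i<j$ and $|b|\le1$. The hypotheses of all three cases hold as stated. Since $F_w$ is nondecreasing along rays, only the alternatives with $|u|^2=1/d$ matter. If $k<d$, one of them is orthogonal to all $k$ loading vectors, so $m_k(0)=\infty$.

\emph{The uniform design.} Take $b=0$ and a uniformly random pair $i<j$. For $|u|^2=1/d$, the variable $t=u_i-u_j$ satisfies $t^2\le2/d$ and $E[t^2]=2/d^2$. Since $\log\cosh(t/2)\ge(t^2/8)(1-t^2/24)$,
\begin{equation}\label{eq:full}
V_\infty(0)\ge\frac1{4d^2}\Big(1-\frac1{12d}\Big).
\end{equation}

\emph{Designs with $k$ questions.} Let $w\in\Delta_k$, and let $c_{ij}=c_{ji}$ be $d/2$ times the mass that $w$ gives to the pair $\{i,j\}$. These weights define a graph with at most $k$ edges and total weight $d/2$. Its Laplacian $\Lambda$ has trace $d$. Write its least eigenvalue on the sum-zero subspace as $1-\beta$, where $0\le\beta\le1$. Hoeffding's lemma gives $\psi_q(t)\le t^2/8$, so
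\begin{equation}\label{eq:sparse}
\inf_{u\in\Alt(0)}F_w(u)\le\frac{1-\beta}{4d^2}.
\end{equation}
We claim that $\beta\ge y:=\frac1{16}\sqrt{d/k}$. As $k\ge d$, we may assume $\beta\le1/8$.

The matrix $Q=\Lambda-(1-\beta)(I-\mathbf 1\mathbf 1^{\top}/N)$ is positive semidefinite with trace $\beta d$. Also $\Lambda_{ii}\le1+Q_{ii}$, and $Q_{ij}\le-c_{ij}+1/N$ for $i\ne j$. Put $\ell=16k/d$. At most $d/8$ vertices have more than $\ell$ neighbors. The edges that touch them have total weight at most $d/8+\beta d\le d/4$. Discard these edges, which leaves weight at least $d/4$, and let $S_i$ be the set of remaining neighbors of $i$.

Evaluating the quadratic form of $Q$ at $e_i+\ell^{-1/2}\sum_{j\in S_i}e_j$ gives
\[
0\le Q_{ii}+\frac1\ell\sum_{j\in S_i}Q_{jj}-\frac2{\sqrt\ell}\sum_{j\in S_i}c_{ij}+\frac{(1+\sqrt\ell)^2}{N}.
\]
Summing over $i$ gives $0\le2\beta d-d/\sqrt\ell+4\ell$. The condition $k\le d^{5/3}/64$ says that $\ell^{3/2}\le d/8$. Hence $\beta\ge1/(4\sqrt\ell)=y$, as claimed.

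Finally, $1/(12d)\le y/2$. So \eqref{eq:full} and \eqref{eq:sparse} give
\[
\frac{m_k(0)}{m^*(0)}\ge\frac{1-y/2}{1-y}\ge1+\frac y2 .
\]
If $d\ge\varepsilon^{-3}$ and $d\le k<d/(32\varepsilon)^2$, then $k\le d^{5/3}/64$ and $y/2>\varepsilon$. The last statement of the theorem now follows from Proposition~\ref{prop:lower}.
\end{proof}

\section{Supporting lemmas}\label{app:lemmas}

We first record two elementary inequalities:
\begin{equation}\label{eq:facts}
|\Phi(s)|\le5H(s)\quad(s\in\R),\qquad H(\xi\cdot t)\le\varrho(\xi)H(t)\quad(\xi,t\in\R^r).
\end{equation}
The first follows from $|\Phi(s)|\le2\min(s^2,|s|)$ and $H(s)\ge\frac25\min(s^2,|s|)$. For the second, $H(s)/s$ increases and $H(s)/s^2$ decreases on $(0,\infty)$, so $H(\xi\cdot t)\le\varrho(\xi)H(|t|)$. Also $H(|t|)\le\sum_lH(t_l)$, because $s\mapsto\sqrt{1+s}-1$ is subadditive on $[0,\infty)$.

The \emph{Gaussian width} of a bounded subset $S$ of a Euclidean space is $W(S)=E\sup_{z\in S}\langle\gamma,z\rangle$, where $\gamma$ is a standard Gaussian vector. We identify $\mathbb C^n$ with $\R^{2n}$. Width is additive under Minkowski sums, and $W(-S)=W(S)$. The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Vershynin} implies that, for every $\lambda$-Lipschitz map $T$ between Euclidean spaces,
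\begin{equation}\label{eq:SF}
W(T(S))\le\lambda W(S).
\end{equation}

\begin{lemma}[Characteristic functions have small width]\label{lem:char}
Let $a_1,\dots,a_n\in\R^d$ and put $\|y\|=\frac1n\sum_i|a_i\cdot y|^{1/2}$. Let $S\subset\mathbb C^n$ consist of the vectors $(Ee^{\ii a_i\cdot Y})_{i\le n}$, where $Y$ ranges over the random vectors in $\R^d$ with $E\|Y\|\le2$. Then $W(S)\le C\sqrt{nd}$.
\end{lemma}

\begin{proof}
After projecting onto the span of the $a_i$, we may assume that they span $\R^d$. Then $\|y-y'\|$ is a translation-invariant metric, and the volume of a ball of radius $T$ is proportional to $T^{2d}$. By the usual packing argument, for $j\ge1$ the ball $\{\|y\|\le4^j\}$ has a $4^{-j}$-net with at most $(1+2\cdot16^j)^{2d}$ points. Let $\pi_j(y)$ be a nearest net point if $\|y\|\le4^j$, and $0$ otherwise. Put $\pi_0(y)=0$.

Let $z(y)=(e^{\ii a_i\cdot y})_{i\le n}$. Since $|e^{\ii s}-1|^2\le4\min(1,|s|^{1/2})$, we have
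\[
|z(y)-z(y')|^2\le4n\min(1,\|y-y'\|).
\]
If $E\|Y\|\le2$, Markov's inequality gives, for all $j\ge0$,
\[
E|z(Y)-z(\pi_j(Y))|^2\le12\,n\,4^{-j}.
\]
Put $D_j(y)=z(\pi_j(y))-z(\pi_{j-1}(y))$. Then
\[
Ez(Y)=z(0)+\sum_{j\ge1}ED_j(Y),\qquad E|D_j(Y)|^2\le120\,n\,4^{-j}.
\]
The map $D_j$ takes values in a set $\mathcal D_j$ that does not depend on $Y$ and has $\log|\mathcal D_j|\le Cdj$. For every $\lambda>0$, every fixed $\gamma$ and every admissible $Y$,
\[
\langle\gamma,ED_j(Y)\rangle\le\max_{\zeta\in\mathcal D_j}\Big(\langle\gamma,\zeta\rangle-\frac\lambda2|\zeta|^2\Big)+60\lambda n4^{-j}.
\]
Each variable $\exp(\lambda\langle\gamma,\zeta\rangle-\lambda^2|\zeta|^2/2)$ has mean one. By Jensen's inequality, the maximum therefore has mean at most $\lambda^{-1}\log|\mathcal D_j|$. Taking $\lambda=2^j\sqrt{dj/n}$ and summing over $j$ gives
\[
W(S)\le C\sum_{j\ge1}2^{-j}\sqrt{ndj}\le C\sqrt{nd}.\qedhere
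\]
\end{proof}

For $z\in\mathbb C$, let $\Pi(z)$ be the nearest point to $z$ in the disc $\{|z'-1|\le1/2\}$, and put $\mathcal L(z)=-\log\Pi(z)$, with the principal branch. The map $\mathcal L$ is bounded and $2$-Lipschitz. If $\operatorname{Re}\zeta\ge0$, then $|1-e^{-\zeta}|\le|\zeta|$. Hence
\begin{equation}\label{eq:log}
\mathcal L(e^{-\zeta})=\zeta\qquad\text{whenever }\operatorname{Re}\zeta\ge0\text{ and }|\zeta|\le1/2.
\end{equation}

\begin{lemma}[Encoding a measure on alternatives]\label{lem:encode}
Let $a_1,\dots,a_n\in\R^d$ and let $U\subset\R^d$ be finite. For $\mu\in[0,\infty)^U$ define
\[
N_i(\mu)=\sum_{v\in U}\mu_vH(a_i\cdot v),\qquad M_i(\mu)=\sum_{v\in U}\mu_v\Phi(a_i\cdot v),
\]
and put $\tilde N_i=\mathcal L(e^{-N_i})$ and $\tilde M_i=\mathcal L(e^{-M_i})$.
\begin{enumerate}
\item[(i)] If $N_i(\mu)\le1/10$, then $\tilde N_i(\mu)=N_i(\mu)$ and $\tilde M_i(\mu)=M_i(\mu)$.
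\item[(ii)] The images of $\{\mu:\sum_iN_i(\mu)\le n/10\}$ under $\tilde N$ and under $\tilde M$ have width at most $C\sqrt{nd}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\operatorname{Re}\Phi\ge0$, \eqref{eq:facts} and \eqref{eq:log}.

For (ii), let $P_v$, $v\in U$, be independent Poisson variables with means $\mu_v$. Let $\zeta_v$, $v\in U$, be independent variables with $Ee^{\ii t\zeta_v}=e^{-\mu_vH(t)}$. To obtain $\zeta_v$, stop a Brownian motion when an independent Brownian motion with unit drift first reaches $\mu_v$. This hitting time has Laplace transform $\exp(-\mu_v(\sqrt{1+2\lambda}-1))$, and we take $\lambda=t^2/2$. Define
\[
Y=\sum_v(P_v-\mu_v)\,v,\qquad Y'=\sum_v\zeta_v\,v .
\]
For real $\xi$,
\[
Ee^{\ii\xi a_i\cdot Y}=\exp\Big(-\sum_v\mu_v\Phi(\xi a_i\cdot v)\Big),\qquad
Ee^{\ii\xi a_i\cdot Y'}=\exp\Big(-\sum_v\mu_vH(\xi a_i\cdot v)\Big).
\]
At $\xi=1$ these equal $e^{-M_i(\mu)}$ and $e^{-N_i(\mu)}$. For $0\le\xi\le1$, both are within $5\xi N_i(\mu)$ of one, by \eqref{eq:facts}. The identity
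\[
|t|^{1/2}=\frac1{\sqrt{2\pi}}\int_0^\infty\frac{1-\cos\xi t}{\xi^{3/2}}\,d\xi
\]
therefore gives
\[
E|a_i\cdot Y|^{1/2}\le\frac1{\sqrt{2\pi}}\Big(\int_0^1\frac{5N_i(\mu)}{\xi^{1/2}}\,d\xi+\int_1^\infty\frac{2}{\xi^{3/2}}\,d\xi\Big)=\frac{10N_i(\mu)+4}{\sqrt{2\pi}},
\]
and the same bound holds for $Y'$. Averaging over $i$ shows that $E\|Y\|$ and $E\|Y'\|$ are at most $5/\sqrt{2\pi}<2$. Now apply Lemma~\ref{lem:char}, and then \eqref{eq:SF} with $\mathcal L$ acting on each coordinate.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:deletion}}]
For $\mu\in[0,\infty)^U$ write
\[
\mu(H_i)=\sum_v\mu_vH(A_iv),\qquad \mu(\varphi_i)=\sum_v\mu_v\varphi_i(A_iv),
\]
and let $\mathcal M=\{\mu:\sum_i\mu(H_i)\le n\}$.

\emph{Step 1: a surrogate of small width.} We construct a map $\Psi:\mathcal M\to\R^n$ such that
\begin{equation}\label{eq:surrogate}
W(\Psi(\mathcal M))\le C\Gamma\sqrt{nd},\qquad\text{and}\qquad\Psi_i(\mu)=\mu(\varphi_i)\ \text{ whenever }\mu(H_i)\le1 .
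\end{equation}
Let $\alpha_i$ and $\kappa_i$ represent $\varphi_i$ as in Definition~\ref{def:regular}. Let $\tilde N^l$ be the map of Lemma~\ref{lem:encode} when $a_i$ is the $l$th row of $A_i$. For $\xi\ne0$, let $\tilde M^\xi$ be the map of that lemma when $a_i=A_i^{\top}\xi$. Define
\[
\Psi_i(\mu)=10\operatorname{Re}\bigg[\alpha_i\sum_{l=1}^r\tilde N_i^l\Big(\frac\mu{10}\Big)+\int\tilde M_i^\xi\Big(\frac{\mu}{10\varrho(\xi)}\Big)\varrho(\xi)\kappa_i(\xi)\,d\xi\bigg].
\]
The factor involving $\tilde M^\xi_i$ is bounded and jointly continuous in $(\xi,\mu)$ for $\xi\neq0$, so the integral is well defined.

By \eqref{eq:facts}, in each of these uses of Lemma~\ref{lem:encode} the quantity $N_i$ is at most $\mu(H_i)/10$. Part (i) of the lemma thus gives the second claim in \eqref{eq:surrogate}, and part (ii) applies to every term. Multiplying the $i$th coordinate by $\kappa_i(\xi)$, for each $i$, and taking real parts is a $\bar\kappa(\xi)$-Lipschitz map. The same operation with $\alpha_i$ is $(\Gamma/r)$-Lipschitz. Moving the supremum over $\mu$ inside the sum and the integral, and using \eqref{eq:SF}, we get
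\[
W(\Psi(\mathcal M))\le C\sqrt{nd}\,\Big(\Gamma+\int\varrho(\xi)\bar\kappa(\xi)\,d\xi\Big)\le C\Gamma\sqrt{nd}.
\]

\emph{Step 2: duality.} Let $\mathcal P$ be the polytope of all $s\in[-1,1]^n$ that satisfy \eqref{eq:LP}. It contains $0$ and is symmetric. So it suffices to find a point of $\mathcal P$ with at least $n/4$ coordinates equal to $\pm1$. Suppose that there is none.

Fix $g\in\{-1,1\}^n$ and let $s$ maximize $\langle g,s\rangle$ over $\mathcal P$. The maximum is at most $n$. By linear programming duality and complementary slackness, there are $\mu^+,\mu^-\in[0,\infty)^U$ and $\beta\in\R$ such that
\begin{gather}
\eta\sum_i(\mu^++\mu^-)(H_i)+\eta n|\beta|\le n,\label{eq:dual1}\\
g_i=\mu^+(\varphi_i)-\mu^-(\varphi_i)+\beta\omega_i\qquad\text{whenever }|s_i|<1.\label{eq:dual2}
\end{gather}
Put $\nu^\pm=\eta\mu^\pm/8$. By \eqref{eq:dual1}, $\sum_i(\nu^++\nu^-)(H_i)\le n/8$. Hence $\nu^\pm\in\mathcal M$, and all but at most $n/8$ indices satisfy both $\nu^+(H_i)\le1$ and $\nu^-(H_i)\le1$. Also $|\beta|\le1/\eta$.

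Let $\operatorname{clip}$ denote the projection onto $[-1,1]^n$, and define
\[
S=\Big\{\operatorname{clip}\Big(\frac8\eta\Psi(\nu)-\frac8\eta\Psi(\nu')+\beta'\omega\Big):\ \nu,\nu'\in\mathcal M,\ |\beta'|\le1/\eta\Big\}.
\]
This set does not depend on $g$. Let $z\in S$ correspond to $(\nu^+,\nu^-,\beta)$. By \eqref{eq:surrogate} and \eqref{eq:dual2}, $z$ agrees with $g$ in at least $n-n/4-n/8=5n/8$ coordinates. Its other coordinates lie in $[-1,1]$, so $\langle g,z\rangle\ge n/4$.

Thus $\sup_{z\in S}\langle g,z\rangle\ge n/4$ for every sign vector $g$. Conditioning on the signs of $\gamma$ and applying Jensen's inequality gives
\[
W(S)\ge\sqrt{2/\pi}\ \frac n4 .
\]
On the other hand, \eqref{eq:SF} and \eqref{eq:surrogate} give
\[
W(S)\le\frac{16}\eta\,W(\Psi(\mathcal M))+\frac{\sqrt n}\eta\le\frac{C\Gamma\sqrt{nd}}\eta=\frac{Cn}{C_1},
\]
where $C$ does not depend on $C_1$. The two bounds contradict each other when $C_1$ is a large enough absolute constant.
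\end{proof}

\end{document}
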